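\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{When does an ecosystem solve a convex program with generic linear constraints?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optima of a convex program are steady states of a dual consumer-resource model. When the objective is not strictly convex, this ecosystem may oscillate forever. We determine exactly when it does, for a generic matrix of linear constraints and simultaneously for all right-hand sides and all real-analytic convex objectives, provided some species and some resource survive at the optimum. There are two obstructions: an objective that is affine on the surviving resources, and a cycle in which the whole community moves as one predator and one prey. In particular, one surviving self-limited resource stabilizes MacArthur's model globally, even where the linearization has undamped modes. The proof shows that in every other undamped oscillation the abundances are algebraically independent functions of time. For special constraint matrices the criterion fails, and a linearly stable optimum can coexist with a cycle.
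\end{abstract}

\maketitle

Mehta, Cui, Wang and Marsland showed that an optimization problem with inequality constraints defines an ecosystem \cite{mehta}. Variables become resources, Lagrange multipliers become species, and optima become steady states. Whether the ecosystem reaches such a state depends on curvature. Minimizing a squared distance gives MacArthur's consumer-resource model \cite{macarthur}, where every resource limits its own growth and oscillations die out. A linear program gives Volterra's conservative predator-prey equations \cite{volterra}, where they persist. Ref.~\cite{mehta} allows quadratic programs with any positive semidefinite matrix $Q$, but its reduction to a squared distance requires $Q$ to be nonsingular. This leaves a natural question: how much curvature does the ecosystem need in order to solve its own optimization problem?

Here we answer this question for generic constraint matrices, whenever at least one species and one resource survive. Any curvature on the surviving resources is enough, with one explicit exception. Only the constraint matrix has to be generic. The objective and the right-hand sides may be chosen afterwards, and the optimum may be degenerate or non-unique. We then compute the probability of sustained oscillation in random quadratic programs of low rank.

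Three lines of earlier work are closest. Wang and Chizat showed that partial curvature generically makes a saddle point \emph{locally} attracting for gradient dynamics, by a condition on the eigenvectors of the linearization \cite{wang}. Our result is global and also covers the cases where that condition fails. Global stability with only some self-limited populations has been studied through the graph reductions of Redheffer, Zhou and Walter \cite{redheffer}, and Duarte, Fernandes and Oliva showed that the dynamics left on the attractor is Hamiltonian \cite{duarte}. These reductions pass information to one neighbor at a time and stall on dense food webs. (See \cite{karafyllis} for recent sufficient conditions of other kinds.) Finally, algebraic relations among solutions have been studied for Lotka-Volterra systems with two or three populations \cite{ollagnier,duan}, and generic polynomial foliations are known to lack nontrivial invariant varieties \cite{jouanolou}. Our systems have any dimension, are Hamiltonian, and have growth rates that need not be generic. To our knowledge their invariant varieties have not been classified before.

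\section*{Convergence of the ecological dynamics}

Let $f:\RR^M\to\RR$ be convex, $c$ an $S\times M$ matrix and $m\in\RR^S$. Consider the program
\begin{equation}
\text{minimize } f(R)\quad\text{subject to } cR\le m,\ R\ge0 .
\label{program}
\end{equation}
Its ecological dual \cite{mehta} has resources $R_\alpha$ and species $\lambda_i$ obeying
\begin{equation}
\begin{aligned}
\dot R_\alpha&=R_\alpha\big[-\partial_\alpha f(R)-(c^T\lambda)_\alpha\big],\\
\dot\lambda_i&=\lambda_i\big[(cR)_i-m_i\big].
\end{aligned}
\label{eco}
\end{equation}
Write $x=(R,\lambda)$ and $\dot x_j=x_jF_j(x)$. A Karush-Kuhn-Tucker (KKT) point is a steady state $x^*\ge0$ that nothing can invade, $F(x^*)\le0$. One exists exactly when (\ref{program}) has a minimizer, and $R^*$ is then a minimizer. We call the populations with $x_j^*>0$ the \emph{survivors}.

\begin{theorem}\label{main}
For each $M$ and $S$ there is a nonzero polynomial $\Delta$ such that the following holds whenever $\Delta(c)\ne0$. Let $f$ be any real-analytic convex function, $m$ any vector, and $x^*$ a KKT point with $R^*\ne0$ and $\lambda^*\ne0$. Then all nonnegative solutions of (\ref{eco}) that start with every survivor present converge if and only if neither of the following holds.

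(L) The function $f$ is affine on the coordinate subspace of the surviving resources.

(U) The function $f$ is affine on the line $\RR R^*$, the $m_i$ are equal for all surviving species, and the $\partial_\alpha f(R^*)$ are equal for all surviving resources.

When neither holds, every strictly positive solution converges to a KKT point.
\end{theorem}

In case (L) the survivors see a linear program and feel no damping. Case (U) permits a \emph{uniform cycle} $R=\rho(t)R^*$, $\lambda=\ell(t)\lambda^*$, in which $(\rho,\ell)$ follows the classical predator-prey equations. Relative abundances within each trophic level never change along this cycle, so it escapes all curvature transverse to $R^*$.

\section*{Algebraic independence of undamped oscillations}

The proof begins with Volterra's Lyapunov function. It shows that any motion remaining at long times keeps $\nabla f(R)=\nabla f(R^*)$. On the populations that are present, this motion solves
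\begin{equation}
\begin{aligned}
\dot R_\alpha&=-R_\alpha\,[c^T(\lambda-\lambda^*)]_\alpha,\\
\dot\lambda_i&=\lambda_i\,[c(R-R^*)]_i .
\end{aligned}
\label{cons}
\end{equation}
Curvature therefore confines $R(t)$ to a hyperplane, and we must decide which solutions of (\ref{cons}) can stay in one. We decide this for all algebraic hypersurfaces at once. Below, $\one$ is a vector of ones.

\begin{theorem}\label{indep}
Let $c$ be a real $k\times n$ matrix whose entries are algebraically independent over $\QQ$. Let $R^*\ge0$ and $\lambda^*\ge0$ both be nonzero. For every nonconstant positive solution of (\ref{cons}), one of the following holds.

(i) The $n+k$ functions $R_\alpha(t),\lambda_i(t)$ are algebraically independent over $\CC$.

(ii) The solution is a uniform cycle: $n=k\ge2$, $cR^*\propto\one$, $c^T\lambda^*\propto\one$, $R(t)\propto R^*$ and $\lambda(t)\propto\lambda^*$.
\end{theorem}

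The difficulty is that $x^*$ is arbitrary. The spectrum at $x^*$ can be tuned to be resonant, so we avoid expanding there. Instead we take the smallest complex variety containing the orbit and follow it to infinite abundances, where $x^*$ drops out of the equations and only $c$ matters. In Appendix~\ref{app:indep} we show that, apart from cones inside coordinate hyperplanes, the limiting equations have at most four irreducible invariant cones. We then determine what can be asymptotic to each. Theorem~\ref{main} is deduced in Appendix~\ref{app:main}.

\section*{Ecological duals of singular quadratic programs}

Now let $f(R)=\frac12R^TQR-K\cdot R$ with $Q$ positive semidefinite. Condition (L) says that $Q_{\alpha\alpha}=0$ for every surviving resource. Condition (U) says that $QR^*=0$ and that $m_i$ and $K_\alpha$ are constant over the survivors.

For diagonal $Q$, Eq.~(\ref{eco}) is MacArthur's model in which only the resources with $Q_{\alpha\alpha}>0$ are self-limited. Here (U) implies (L). Under the hypotheses of Theorem~\ref{main}, \emph{convergence therefore holds exactly when at least one self-limited resource survives}. This is true however weak the self-limitation and however large the community.

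Linearization cannot give this kind of statement. Take $M=S\ge2$ and any positive $x^*$. The matrix
\begin{equation}
\diag(R^*)\,c^T\diag(\lambda^*)\,c
\label{modes}
\end{equation}
is diagonalizable with positive eigenvalues, so it has a real eigenvector $w$ that is not parallel to $R^*$. Let $Q$ project onto $w^\perp$, and put $m=cR^*$ and $K=QR^*+c^T\lambda^*$. The Jacobian at $x^*$ then has a pair of purely imaginary eigenvalues. Yet neither (L) nor (U) holds, so every positive solution converges. The last mode is damped through the nonlinear terms alone.

For special $c$ the opposite can happen.

\begin{theorem}\label{pent}
There is a convex quadratic program with $M=S=10$ and $c_{i\alpha}\in\{1,2,3\}$ with the following properties. Its unique KKT point is positive, is linearly stable, and satisfies neither (L) nor (U). Its ecosystem has a nonconstant positive periodic solution.
\end{theorem}

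Thus the condition on $c$ in Theorem~\ref{main} cannot be dropped, even when every species eats every resource and the optimum is linearly stable. The example is built in Appendix~\ref{app:pent} from two rings of five consumers. Their small oscillations have different frequencies, but at a certain finite amplitude their waveforms differ only by a constant.

\section*{Random quadratic programs of low rank}

We now draw the data as in \cite{mehta}. The $K_\alpha$, $m_i$ and $c_{i\alpha}$ are independent Gaussians, with a common mean and a common positive variance within each of the three families. We keep self-limitation for only $r$ resources,
\begin{equation}
f(R)=\frac12\sum_{\alpha\le r}R_\alpha^2-K\cdot R .
\label{rqp}
\end{equation}
The choice $r=M$ is the ensemble of \cite{mehta}. Let $M_0$ be the number of nonzero variables at the optimum of the linear program $r=0$, with $M_0=0$ if there is no optimum.

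Almost surely, a program that has an optimum has a unique KKT point. Either this point attracts every positive solution, or an open set of positive solutions fails to converge. In Appendix~\ref{app:rqp} we show that the probability of having an optimum of the second kind is
\begin{equation}
P_{\rm osc}=\left\langle \mathbb I[M_0\ge1]\,\binom{M-M_0}{r}\Big/\binom Mr\right\rangle .
\label{posc}
\end{equation}
In any regime where $M_0/M\to\phi>0$ in probability, this tends to $(1-\phi)^r$ at fixed $r$. The number of self-limited resources needed for a given reliability then stays bounded as the ecosystem grows. When all three means vanish and $S=M$, the average can be done exactly, and at fixed $r$
\begin{equation}
\lim_{M\to\infty}\frac{P_{\rm osc}}{P(\text{an optimum exists})}=\frac{2^{1-r}}{r+2}.
\label{centered}
\end{equation}
This is $1/3$ for one self-limited resource and $1/112$ for five.

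\section*{Discussion}

For generic linear constraints, the correspondence between optima and steady states extends to the dynamics far beyond strictly convex objectives. The reason is that an undamped oscillation other than the uniform cycle moves the resources in every direction, so it meets whatever curvature the objective has on them. This contrasts with general food webs, where stability appears to require self-regulation of a large fraction of species \cite{barabas}. Ecosystems that come from optimization use the same matrix for consumption and for growth. Without self-limitation they are neutrally stable, and damping only has to reach every motion.

We have proved no rate of convergence. Slow relaxation should be expected at low rank, because the trace of the Jacobian on the survivors is only $-\sum_\alpha Q_{\alpha\alpha}R_\alpha^*$. We also do not know the polynomial $\Delta$ explicitly. Theorem~\ref{pent} shows that its zero set contains matrices whose cycles are invisible to the linearization at the optimum. It would be interesting to describe all such matrices.

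\onecolumngrid
\appendix

\section{Derivation of the convergence criterion}\label{app:main}

In this section we deduce Theorem~\ref{main} from Theorem~\ref{indep}.

\subsection{The polynomial $\Delta$}

Call a real $k\times n$ matrix \emph{bad} if, for some nonzero $R^*,\lambda^*\ge0$ and some $q\ne0$, Eq.~(\ref{cons}) has a nonconstant positive solution that keeps $q\cdot R$ constant and is not of the form (ii) in Theorem~\ref{indep}.

Solutions are analytic, so $q\cdot R$ is constant exactly when all its time derivatives vanish at $t=0$. These derivatives are polynomials in $(c,x^*,x(0),q)$, and by Hilbert's basis theorem finitely many of them suffice. Nonconstancy and (ii) can also be read off from $(c,x^*,x(0))$. By the Tarski-Seidenberg theorem the bad matrices form a semialgebraic set. By Theorem~\ref{indep} this set has measure zero, so it lies in an algebraic hypersurface.

We choose $\Delta$ so that, when $\Delta(c)\ne0$, no submatrix of $c$ is bad and no minor of $c$ vanishes.

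\subsection{Limit sets}

For a steady state $y=(R^y,\lambda^y)\ge0$ define Volterra's function
\[
W_y(x)=\sum_j\Big(x_j-y_j-y_j\log\frac{x_j}{y_j}\Big),
\]
omitting the logarithm when $y_j=0$. On $\{x\ge0: x_j>0\text{ whenever }y_j>0\}$ it is nonnegative, vanishes only at $y$, and has compact sublevel sets. Since $y\cdot F(y)=0$ and the terms involving $c$ are antisymmetric,
\begin{equation}
\dot W_y=(x-y)\cdot F(x)=x\cdot F(y)-(R-R^y)\cdot\big(\nabla f(R)-\nabla f(R^y)\big).
\label{lyap}
\end{equation}

Take $y=x^*$ and a solution that starts with every survivor present. Both contributions to (\ref{lyap}) are nonpositive. The solution therefore has a compact invariant limit set $\omega$, on which every survivor is present and both contributions vanish.

Vanishing of the first means that $F_j(x^*)=0$ whenever $x_j>0$. Vanishing of the second means that $f$ is affine on the segment $[R^*,R]$. Equivalently, $R$ lies in the convex set $\mathcal F$ of minimizers over $\RR^M$ of $f(R)-\nabla f(R^*)\cdot R$. On $\mathcal F$ we have $\nabla f=\nabla f(R^*)$. Hence each orbit in $\omega$ solves (\ref{cons}) on its support, with the corresponding submatrix of $c$.

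Suppose that some orbit in $\omega$ is nonconstant, and let $A$ be its set of resources. If $R(t)$ affinely spans $\RR^A$, then $\mathcal F\cap\RR^A$ has nonempty interior in $\RR^A$. By analyticity $f$ is affine on $\RR^A$, which gives (L).

Otherwise the orbit is a uniform cycle, because the submatrix is not bad. Its support is then exactly the set of survivors. On them $m_i=(cR^*)_i$ has a common value $m_0$, and $-\partial_\alpha f(R^*)=(c^T\lambda^*)_\alpha$ has a common value $\kappa_0$. With $R=\rho R^*$ and $\lambda=\ell\lambda^*$ we obtain
\begin{equation}
\dot\rho=\kappa_0\rho(1-\ell),\qquad \dot\ell=m_0\ell(\rho-1),\qquad
m_0\sum_i\lambda_i^*=\lambda^*\cdot cR^*=\kappa_0\sum_\alpha R_\alpha^* .
\label{uniform}
\end{equation}
The numbers $m_0$ and $\kappa_0$ cannot both vanish, since a matrix of full rank cannot have both a left and a right kernel. They are therefore nonzero and of the same sign. So $\rho$ is nonconstant, $f$ is affine on a segment of $\RR R^*$, and analyticity gives (U).

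\subsection{Convergence}

If neither (L) nor (U) holds, then $\omega$ consists of steady states. Fix $y\in\omega$. Let $G$ be the set of populations that are present in our solution and have $F_j(y)>0$. These have $y_j=0$.

For small $\epsilon>0$ we have $F_j(x)\ge F_j(y)/2$ for all $j\in G$ on the set $\{W_y\le\epsilon\}$. By (\ref{lyap}), the quantity $W_y-2\sum_{j\in G}x_j$ does not increase while the solution stays in this set.

Choose $t_n\to\infty$ with $x(t_n)\to y$. If $x(t)$ does not converge to $y$, then for small $\epsilon$ there are first times $s_n>t_n$ at which $W_y=\epsilon$. At these times $2\sum_{j\in G}x_j\ge\epsilon-o(1)$. A limit point of $x(s_n)$ then has $x_j>0$ and $F_j>0$ for some $j\in G$. It lies in $\omega$ and is not a steady state, a contradiction.

Hence $x(t)\to y$. The set $G$ is empty, since its members would otherwise grow exponentially. For a strictly positive solution this says that $y$ is a KKT point.

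\subsection{Oscillation under (L) and (U)}

Under (L), the survivors alone obey (\ref{cons}). This system conserves $W_y$ for each of its positive steady states $y$, including $x^*$. A convergent solution has a positive limit $y$ because $W_{x^*}$ is conserved, and it is then constant because $W_y$ is conserved. Nonconstant solutions exist since the entries of $c$ are nonzero.

Under (U), the line $\RR R^*$ lies in $\mathcal F$. The plane $R=\rho R^*$, $\lambda=\ell\lambda^*$ is therefore invariant and carries the predator-prey cycles (\ref{uniform}). This completes the proof of Theorem~\ref{main}.

\section{Derivation of algebraic independence}\label{app:indep}

In this section we prove Theorem~\ref{indep}. The idea of obstructing algebraic invariants by irrational exponents at scale-invariant solutions is classical; see \cite{yoshida,jouanolou,ollagnier}.

\subsection{Model setup}

Put $N=n+k$, $Jx=(-c^T\lambda,cR)$ and $h=\sum_jx_j$. The exchange $(R,\lambda,c)\mapsto(\lambda,R,-c^T)$ preserves the form of (\ref{cons}), so we may assume $n\ge k$ when convenient.

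A nonzero rational function with rational coefficients cannot vanish at $c$ or at a submatrix of $c$. In particular all minors are nonzero, and the following holds.
\begin{quote}
(G) If $\Theta$ is a rational $n\times e$ matrix of rank $e\le n-k$, then the columns of $[\,\Theta\mid c^T\,]$ are independent. Thus for $n>k$, the vector $c^T\lambda$ is a multiple of a rational vector only if $\lambda=0$.
\end{quote}

Set $\kappa=c^T\lambda^*$ and $m=cR^*$. Introduce a variable $z$ and the derivation
\[
\D R_\alpha=R_\alpha(z\kappa-c^T\lambda)_\alpha,\qquad \D\lambda_i=\lambda_i(cR-zm)_i,\qquad \D z=0 .
\]
At $z=1$ this is (\ref{cons}). At $z=0$ it is $\D_0x_j=x_j(Jx)_j$, and $\D_0h=0$.

All varieties are complex. A variety is \emph{invariant} if the derivation preserves its ideal, and it is a \emph{cone} if it is preserved by scaling. We use two theorems of Seidenberg \cite{seidenberg} on finitely generated $\CC$-algebras. First, the minimal primes of an ideal preserved by a derivation are also preserved. In particular, components of intersections of invariant varieties are invariant. Second, a derivation of a domain preserves its integral closure.

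\emph{The square case.} When $n=k$, put $a=c^{-1}\one$ and $b=c^{-T}\one$. Their entries are nonzero, and so are $a\cdot e$ and $b\cdot e$ for every vector $e$ of positive integers, since this holds for the identity matrix. The plane and line
\[
P=\{(\rho a,\ell b)\},\qquad P_0=P\cap\{h=0\}=\{(\rho a,-\rho b)\}
\]
are $\D_0$-invariant, with $\D_0\rho=-\rho\ell$ and $\D_0\ell=\rho\ell$ on $P$.

Let $\circ$ denote the entrywise product. Near $P$ we use the coordinates
\[
R=\rho\,a\circ(\one+U),\qquad \lambda=\ell\,b\circ(\one+V),\qquad a\cdot U=b\cdot V=0 .
\]
The matrices $c\diag(a)$ and $c^T\diag(b)$ fix $\one$ and restrict to isomorphisms $C_1:a^\perp\to b^\perp$ and $C_2:b^\perp\to a^\perp$. Split $\kappa=\kappa_0\one+\kappa_\perp$ and $m=m_0\one+m_\perp$, with $\kappa_\perp\in a^\perp$ and $m_\perp\in b^\perp$. Write $\langle y\rangle_a=a\cdot y/a\cdot\one$, and similarly for $b$. Substitution gives the exact equations
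\begin{equation}
\begin{aligned}
\D\rho/\rho&=z\kappa_0-\ell+\langle U\circ g\rangle_a,&
\D U&=(\one+U)\circ\big(g-\langle U\circ g\rangle_a\one\big),&
g&=z\kappa_\perp-\ell C_2V,\\
\D\ell/\ell&=\rho-zm_0+\langle V\circ g'\rangle_b,&
\D V&=(\one+V)\circ\big(g'-\langle V\circ g'\rangle_b\one\big),&
g'&=\rho C_1U-zm_\perp .
\end{aligned}
\label{normal}
\end{equation}

\begin{lemma}\label{eig}
The maps $C_2C_1$ and $C_1C_2$ have no rational eigenvalue.
\end{lemma}

\begin{proof}
Both have characteristic polynomial $\chi(q)=\det[qI-c^T\diag(b)\,c\diag(a)]/(q-1)$. At $c=I+t\one\one^T$ this equals $[q-(1+nt)^{-2}]^{n-1}$. So for each rational $q$, the value $\chi(q)$ is a nonzero rational function of $c$.
\end{proof}

\begin{lemma}\label{dimension}
Let $n>k$, and let $Y$ be an irreducible variety on which no $R_\alpha$ vanishes identically. Suppose that a derivation $\delta$ of $\CC(Y)$ over $\CC$ satisfies $(\delta R_\alpha/R_\alpha)_\alpha=c^Ty$ with $0\ne y\in\CC(Y)^k$. Then $\dim Y>n-k$.
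\end{lemma}

\begin{proof}
Let $R_1,\dots,R_e$ be a transcendence basis of the subfield $\CC(R)$ of $\CC(Y)$, so that $1\le e\le\dim Y$. Extend the derivations $\theta_j=R_j\,\partial/\partial R_j$, $j\le e$, to this subfield, and put $\Theta_{\alpha j}=\theta_jR_\alpha/R_\alpha$. By the chain rule, the columns of $[\,\Theta\mid c^T\,]$ are dependent.

Embed $\CC(R)$ in the algebraically closed field of iterated Puiseux series in $R_1,\dots,R_e$, where each $\theta_j$ acts term by term. Then $\Theta_{\alpha j}$ equals the exponent of $R_j$ in the leading monomial of $R_\alpha$, plus terms of positive valuation. These exponents form a rational matrix $\bar\Theta$ whose first $e$ rows are the identity. Vanishing minors still vanish when terms of positive valuation are dropped, so the columns of $[\,\bar\Theta\mid c^T\,]$ are dependent. By (G), $e>n-k$.
\end{proof}

\subsection{Deriving the list of invariant cones}

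\begin{proposition}\label{cones}
Let $n,k\ge1$. An irreducible $\D_0$-invariant cone in $\CC^N$ that lies in no coordinate hyperplane is $\CC^N$, or $\{h=0\}$, or (when $n=k$) $P$ or $P_0$.
\end{proposition}

We first prove a lemma on boundaries, which serves both for this proposition and for Theorem~\ref{indep}. Let $Y\subset\CC^{N+1}$ be an irreducible $\D$-invariant cone on which no $x_j$ vanishes identically. Its \emph{markers} are the coordinates $x_j$, together with $z$ if $z\not\equiv0$ on $Y$, or with $h$ if $z\equiv0$ and $h\not\equiv0$ on $Y$. Each marker $\varphi$ satisfies $\D\varphi=\nu_\varphi\varphi$ on $Y$. At $z=0$, the factor $\nu_\varphi$ is $(Jx)_j$ for $\varphi=x_j$ and is zero otherwise.

Let $E\neq\{0\}$ be an irreducible component of the zero set of a marker on $Y$, with $E\subset\{z=0\}$. It is a $\D_0$-invariant cone of dimension $\dim Y-1$. Call $E$ \emph{pure} if $R\equiv0$ or $\lambda\equiv0$ on it, and \emph{mixed} otherwise. Its \emph{support} is the set of coordinates that do not vanish identically on it.

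\begin{lemma}\label{boundary}
(a) If $\lambda\equiv0$ on $E$, then $cR\in\CC e$ on $E$ for some vector $e$ of positive integers. If a marker other than the $\lambda_i$ also vanishes on $E$, then $cR=0$ on $E$. The same holds with resources and species exchanged.

(b) If $E$ is mixed and Proposition~\ref{cones} holds for the submatrix $c'$ of $c$ on its support, then only one marker vanishes on $E$.
\end{lemma}

\begin{proof}
Choose a prime divisor $\tilde E$ over $E$ in the normalization of $Y$. By Seidenberg's theorems, $\D$ preserves its local ring and its maximal ideal. So $\D$ induces a derivation on the finite extension $\CC(\tilde E)$ of $\CC(E)$, and this derivation extends $\D_0$. Suppose that two markers $\varphi,\psi$ vanish on $E$, with orders $p,q>0$ along $\tilde E$. Then $\varphi^q/\psi^p$ restricts to a nonzero $u\in\CC(\tilde E)$ with
\begin{equation}
\D_0u/u=q\nu_\varphi-p\nu_\psi .
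\label{unit}
\end{equation}

(a) Here $\D_0$ vanishes on $\CC(E)$, hence on $\CC(\tilde E)$. By (\ref{unit}), $\nu_\varphi/\ord\varphi$ is the same function on $E$ for all vanishing markers. For $\varphi=\lambda_i$ it is $(cR)_i/\ord\lambda_i$, and for any other marker it is zero.

(b) By hypothesis $E$ is a linear space defined over $\QQ(c')$. Suppose that two markers vanish on it. The norm of $u$ is a quotient of polynomials on $E$, whose logarithmic derivative is a positive integer multiple of the linear form in (\ref{unit}). Since $\D_0$ is homogeneous, this remains true if we replace numerator and denominator by their parts of top degree.

Cancel common factors. Each remaining irreducible factor divides its own derivative, since otherwise the logarithmic derivative would have a pole. It therefore cuts out an invariant cone of codimension one in $E$. Among the four cones of Proposition~\ref{cones}, the only inclusions of codimension one are cut out by $h$, because $P\not\subset\{h=0\}$ and $P,P_0$ occur only in even ambient dimension. So each factor is proportional to a coordinate or to $h$. It follows that on $E$
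\[
q\nu_\varphi-p\nu_\psi=\sum_{l\in\operatorname{supp}E}e_l\,(Jx)_l,\qquad e_l\in\QQ .
\]

Evaluate this at a point of $E$ with coordinates in $\QQ(c')$, all nonzero on the support. The right side lies in $\QQ(c')$. At least one of $\varphi,\psi$ is a coordinate outside the support, and two such coordinates involve disjoint sets of entries of $c$. Since $E$ is mixed, the left side is a nontrivial linear combination over $\QQ(c')$ of entries of $c$ outside $c'$. This contradicts algebraic independence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cones}]
We use induction on $N$ and assume $n\ge k$. Let $Y$ be the cone and $d$ its dimension.

If $d=1$, invariance means that all the $(Jx)_j$ are equal on $Y$. Then (G) forces $n=k$, and $Y=P_0$. So let $d\ge2$. Call the components of the sets $Y\cap\{x_j=0\}$ \emph{boundary components}. When $n>k$, Lemma~\ref{boundary}(a) and (G) show that none of them has $R\equiv0$, and that
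\begin{equation}
\text{every pure component of }Y\cap\{R_\alpha=0\}\text{ lies in }\ker c\times\{0\}.
\label{pure}
\end{equation}

\emph{Case 1: all boundary components are pure.} This covers $N=2$.

Suppose first that $n>k$. By Lemma~\ref{dimension}, $Y$ contains a nonzero point with $R_1=\dots=R_{n-k}=0$. By (\ref{pure}) this point lies in $\ker c\times\{0\}$. That is impossible, since any $k$ columns of $c$ are independent.

So $n=k$. By Lemma~\ref{boundary}(a), each boundary component is a line spanned by some $(c^{-1}e,0)$ or $(0,c^{-T}e)$. Hence $d=2$. On these spanning vectors $h$ equals $b\cdot e$ or $a\cdot e$, which is nonzero. Thus $Y\cap\{h=0\}$ consists of invariant lines of full support, and so it equals $P_0$.

Along a branch at infinity of the invariant curve $Y\cap\{h=1\}$, we therefore have $\rho\to\infty$, $\ell/\rho\to-1$ and $(U,V)\to0$. By (\ref{normal}) with $z=0$,
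\[
\frac{d}{d\log\rho}\begin{pmatrix}U\\V\end{pmatrix}
=\left[\begin{pmatrix}0&C_2\\C_1&0\end{pmatrix}+o(1)\right]\begin{pmatrix}U\\V\end{pmatrix}.
\]
If $(U,V)\not\equiv0$, its leading Puiseux exponent in $\rho$ is a rational eigenvalue of the block matrix. Squaring this matrix contradicts Lemma~\ref{eig}. Hence $Y=P$.

\emph{Case 2: some boundary component $E$ is mixed.} By induction and Lemma~\ref{boundary}(b), only one marker $x_j$ vanishes on $E$, and $E$ is one of the four cones in the hyperplane $\{x_j=0\}$. If $E$ is the whole hyperplane, then $Y=\CC^N$. If $E=\{x_j=h=0\}$, then $h$ is not a marker, so $h\equiv0$ on $Y$ and $Y=\{h=0\}$ by dimension.

It remains to exclude the situation $n=k+1$, $k\ge2$, $d\in\{2,3\}$. Let $P^\alpha$, $P_0^\alpha$ and $b^\alpha$ belong to the square matrix obtained by deleting column $\alpha$. A nonzero vector in $\ker c$ has no zero entry, so by (\ref{pure}) every component of $Y\cap\{R_\alpha=0\}$ is mixed. By Lemma~\ref{boundary}(b) its support omits only $R_\alpha$, and its dimension is $d-1<2k-1$. Therefore, for every $\alpha$,
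\[
Y\cap\{R_\alpha=0\}=P^\alpha\ \text{ if }d=3,\qquad Y\cap\{R_\alpha=0\}=P_0^\alpha\ \text{ if }d=2 .
\]
We claim that $b^\alpha\propto b^\beta$ for $\alpha\ne\beta$. Given this, $c^Tb^\alpha$ is constant off the index $\alpha$ and also constant off the index $\beta$. As $n\ge3$, it is a multiple of $\one$, which contradicts (G).

For $d=3$ the claim is immediate: $Y\cap\{R_\alpha=R_\beta=0\}$ equals both $\CC(0,b^\alpha)$ and $\CC(0,b^\beta)$.

For $d=2$, let $\Gamma$ be the projective curve defined by $Y$. In the chart $\lambda_1=1$ it is invariant under the vector field $\xi$ with components $x_j[(Jx)_j-(cR)_1]$. Let $\mathbb F$ be the field generated over $\QQ$ by the entries of $c$ outside column $\alpha$. The point $x^0$ given by $P_0^\alpha$ is a zero of $\xi$ with coordinates in $\mathbb F$. The value $\gamma$ of $\xi R_\alpha/R_\alpha$ at $x^0$ involves column $\alpha$ and is transcendental over $\mathbb F$.

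Take any branch of $\Gamma$ at $x^0$, with local parameter $\tau$. Write $\ord R_\alpha=p$ and $x=x^0+w\tau^e+\cdots$, where $w\ne0$ and $1\le e\le p$. Then $\xi\tau=(\gamma/p)\tau+\cdots$, so $w$ is an eigenvector of the Jacobian of $\xi$ with eigenvalue $\gamma e/p$. If $e<p$, then $w$ lies in $\{R_\alpha=0\}$. On this hyperplane the Jacobian has entries in $\mathbb F$, so its eigenvalues are algebraic over $\mathbb F$. Hence $e=p$.

Consequently, a linear form vanishing at $x^0$ vanishes on each branch there to at least the order of $R_\alpha$. All $\deg\Gamma$ zeros of $R_\alpha$ lie over $x^0$. The form $(cR)_i-(cR)_1$ vanishes at each of the $n$ distinct points $P_0^\alpha$, so it has at least $n\deg\Gamma$ zeros on $\Gamma$. It therefore vanishes identically. Then $\xi(\lambda_i/\lambda_1)=0$, and since $\xi\not\equiv0$ on $\Gamma$, every ratio $\lambda_i/\lambda_1$ is constant. This proves the claim.
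\end{proof}

\subsection{Deriving the closure of an orbit}

Assume $n\ge k$. Let $X\subset\CC^N$ be the Zariski closure of a nonconstant positive solution of (\ref{cons}). It is invariant and has dimension $d\ge1$. It is irreducible because the solution is analytic. Let $Y\subset\CC^{N+1}$ be the closure of the cone over $X\times\{1\}$. The components $E$ of $Y\cap\{z=0\}$ have dimension $d$, and the marker $z$ vanishes on them.

By Lemma~\ref{boundary}(a) and the injectivity of $c^T$, a pure $E$ lies in $\ker c\times\{0\}$, so that $1\le d\le n-k$. This contradicts Lemma~\ref{dimension} for $X$ with $y=\lambda^*-\lambda$. Here $y\ne0$, since $\lambda\equiv\lambda^*$ would make the solution constant.

So every $E$ is mixed. By Lemma~\ref{boundary}(b) it has full support, and it is one of the four cones of Proposition~\ref{cones}. These are distinguished by their dimensions, so there is only one $E$. If $E=\CC^N$, then $X=\CC^N$, which is alternative (i). We treat the other three cases in turn.

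\emph{The case $E=\{h=0\}$.} Now $X$ is the zero set of an irreducible polynomial $\Phi=h^p+\Phi_{p-1}+\cdots$, graded by degree, and $\dot\Phi=\nu\Phi$ with $\deg\nu\le1$. Since $\D_0h=0$, the terms of degree $p+1$ show that $\nu$ is constant. The terms of degree $p$ give
\[
\D_0\Phi_{p-1}-p\,h^{p-1}\,x\cdot Jx^*=\nu h^p .
\]
The vector field $\D_0$ vanishes on the coordinate axes. Restricting to them gives $Jx^*=-(\nu/p)\one$. As $x^*\cdot Jx^*=0$ and $\sum_jx_j^*>0$, we obtain $Jx^*=0$. In particular $c^T\lambda^*=0$, which is impossible for $\lambda^*\ne0$.

\emph{The case $E=P_0$.} Now $X$ is a curve. At any branch at infinity, all coordinates have a pole of the same order $p\ge1$. Conservation of $W_{x^*}$ along the solution gives the identity of meromorphic forms $\sum_jdx_j=\sum_jx_j^*\,dx_j/x_j$ on $X$. Taking residues at that branch gives $0=-p\sum_jx_j^*$, which is impossible.

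\emph{The case $E=P$, $n=k\ge2$.} Consider the vector $\Psi=(U,V,z\kappa_\perp,zm_\perp)$ of rational functions on $Y$. If $\Psi\equiv0$, then $X\subset P$, $cR^*\propto\one$ and $c^T\lambda^*\propto\one$. Hence $R^*\propto a$ and $\lambda^*\propto b$, which is alternative (ii).

Suppose instead that $\Psi\not\equiv0$. Along a divisor over $P$ in the normalization of $Y$, the functions $\rho,\ell$ are units and $U,V,z$ vanish. Let $p$ be the order of $z$, and let $e$ be the least order of an entry of $\Psi$. Adjoin $z^{1/p}$, which is killed by $\D$, normalize again, and choose a divisor over the previous one.

On this divisor $\Psi/z^{e/p}$ restricts to a nonzero vector $(\bar U,\bar V,\bar\kappa,\bar m)$ of algebraic functions on $P$, with $\bar\kappa$ and $\bar m$ constant. As in Lemma~\ref{boundary}, restriction commutes with $\D$. Dividing (\ref{normal}) by $z^{e/p}$ and restricting gives
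\[
\D_0\bar U=\bar\kappa-\ell\,C_2\bar V,\qquad \D_0\bar V=\rho\,C_1\bar U-\bar m .
\]

Restrict further to an invariant line $\rho+\ell=\eta\ne0$, chosen so that the vector is defined and nonzero on it. On this line $d\rho/\rho=-\ell\,dt$ and $d\ell/\ell=\rho\,dt$. Thus $\bar U$ and $\bar V$ are meromorphic on a compact Riemann surface covering the line, and
\begin{equation}
d\bar U=C_2\bar V\,\frac{d\rho}{\rho}+\frac{\bar\kappa}{\eta}\Big(\frac{d\ell}{\ell}-\frac{d\rho}{\rho}\Big),\qquad
d\bar V=C_1\bar U\,\frac{d\ell}{\ell}-\frac{\bar m}{\eta}\Big(\frac{d\ell}{\ell}-\frac{d\rho}{\rho}\Big).
\label{fuchs}
\end{equation}
The forms $d\rho/\rho$ and $d\ell/\ell$ have at most simple poles. If $(\bar U,\bar V)$ had a pole of order $j\ge1$ at some point, the leading terms of (\ref{fuchs}) would make $-j$ an eigenvalue of
\[
\begin{pmatrix}0&(\ord\rho)\,C_2\\(\ord\ell)\,C_1&0\end{pmatrix}.
\]
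The square of this matrix is an integer multiple of $\diag(C_2C_1,C_1C_2)$. By Lemma~\ref{eig} it cannot have the eigenvalue $j^2$. So $\bar U$ and $\bar V$ have no poles and are constant.

The forms $d\rho/\rho$ and $d\ell/\ell$ are linearly independent over $\CC$. Equation (\ref{fuchs}) therefore gives $\bar\kappa=\bar m=0$, and then $\bar U=\bar V=0$. This contradiction completes the proof of Theorem~\ref{indep}.

\section{Derivation of a cycle around a linearly stable optimum}\label{app:pent}

We combine two classical objects, the Lyness recurrence of period five \cite{lyness} and the Volterra lattice \cite{kac}. Take indices modulo $5$, and define the antisymmetric matrices
\[
(G_1u)_i=u_{i+1}-u_{i-1},\qquad (G_2u)_i=u_{i+1}-u_{i-1}+u_{i+2}-u_{i-2}.
\]
Let $\dot u_i=(1+u_i)(G_1u)_i$ with $u(0)=(1,1,2,3,2)$. The sum $\sum_iu_i=9$ is conserved. The quantities $e_i=u_{i-1}u_{i+1}-1-u_i$ vanish initially and satisfy $\dot e_i=u_{i+1}e_{i-2}-u_{i-1}e_{i+2}$, so they vanish at all times. Hence $u_i(u_{i+2}-u_{i-2})=u_{i+1}-u_{i-1}$. The same motion therefore solves two Lotka-Volterra systems,
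\begin{equation}
\dot u=u\circ G_2u,\qquad \frac{d}{dt}(\one+u)=(\one+u)\circ G_1(\one+u).
\label{two}
\end{equation}
In particular $u$ stays positive.

The positive surface $e=0$ is parametrized by $(\log u_1,\log u_2)$, with $u_3=(1+u_2)/u_1$, $u_4=(1+u_1+u_2)/(u_1u_2)$ and $u_5=(1+u_1)/u_2$. In these coordinates $\sum_iu_i$ is strictly convex with compact sublevel sets. The only rest point has all $u_i$ equal to the golden ratio, and its sum is not $9$. So $u(t)$ is periodic and nonconstant.

Now let $R=(R',R'')\in\RR^5\times\RR^5$, let $O$ be the $5\times5$ matrix of ones, and set
\[
c=\begin{pmatrix}2O+G_2&O\\O&2O+G_1\end{pmatrix},\qquad
m=\begin{pmatrix}32\,\one\\37\,\one\end{pmatrix},\qquad
f(R)=\tfrac12\|R''-R'-\one\|^2-m\cdot R .
\]
By (\ref{two}), $R=\lambda=(u,\one+u)$ is a periodic solution of (\ref{eco}). The point $R^*=\lambda^*=(\frac95\one,\frac{14}5\one)$ is a KKT point and satisfies neither (L) nor (U).

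On a Fourier mode with angle $\theta=2\pi j/5$, $1\le j\le4$, the matrices $G_1$ and $G_2$ have the nonzero eigenvalues $2i\sin\theta$ and $2i\sin\theta\,(1+2\cos\theta)$. On the constant modes $c$ acts as $\left(\begin{smallmatrix}10&5\\5&10\end{smallmatrix}\right)$. So $c$ is invertible, and $x^*$ is an isolated KKT point. It is unique because the KKT points of a convex program form a convex set.

Suppose that the Jacobian at $x^*$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$. Let $y$ be an eigenvector, with resource part $w$. Then $\operatorname{Re}\zeta\,\sum_j|y_j|^2/x_j^*=-\|w''-w'\|^2$, so $w'=w''$. Eliminating the species part shows that $w$ is a nonzero eigenvector of (\ref{modes}). By cyclic symmetry we may take $w$ to be a single Fourier mode.

A nonconstant mode would require $9\,|1+2\cos\theta|=14$, which fails because $\cos\theta$ is irrational. The constant mode $(\one,\one)$ is sent to a nonzero multiple of $(9\cdot32\,\one,\ 14\cdot37\,\one)$, so it is not an eigenvector. Hence $x^*$ is linearly stable, which proves Theorem~\ref{pent}.

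\section{Derivation of the oscillation probability}\label{app:rqp}

For the objective (\ref{rqp}) we have $F(x)=p+\mathcal Ax$, where $p=(K,-m)$ and $\mathcal A=J-\diag(Q,0)$. Given $c$, the vector $p$ has a density. Almost surely, then, $\Delta(c)\ne0$, and any KKT point with support $I$ has $\mathcal A_{II}$ nonsingular and $F_j(x^*)<0$ for $j\notin I$. Such a point is isolated, hence unique. It is the only possible limit of a positive solution.

If $\lambda^*=0$, nonsingularity forces every surviving resource to be self-limited. Equation (\ref{lyap}) then shows that the limit set of each positive solution is $\{x^*\}$. If $\lambda^*\ne0$, nonsingularity forces $R^*\ne0$, and Theorem~\ref{main} applies. So every positive solution converges unless
\begin{equation}
R^*\ne0\quad\text{and}\quad R_1^*=\dots=R_r^*=0 .
\label{fail}
\end{equation}

Suppose that (\ref{fail}) holds, and start in a small sublevel set of $W_{x^*}$. The solution stays there, so the extinct populations decay exponentially at a fixed rate. Let $W_I$ be the part of $W_{x^*}$ coming from the survivors. Since $\mathcal A_{II}$ is antisymmetric, $\dot W_I=O(\sum_{j\notin I}x_j)$. The total change of $W_I$ is therefore $O(\sum_{j\notin I}x_j(0))$. On the open set where this bound is smaller than $W_I(0)$, the solution does not converge.

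A point with $R_1=\dots=R_r=0$ is a KKT point of (\ref{rqp}) exactly when it is a KKT point of the linear program. The resources of the linear program are exchangeable, so given $M_0$ its surviving resources form a uniformly random subset of that size. This gives (\ref{posc}).

When the means vanish we use a standard sign-flip argument \cite{wendel}. For a diagonal matrix $\varepsilon$ of signs, the map $(\mathcal A,p)\mapsto(\varepsilon\mathcal A\varepsilon,\varepsilon p)$ preserves the law of the data. Consider a support $I$ with $\mathcal A_{II}$ nonsingular. The map multiplies the candidate abundances on $I$, and the growth rates off $I$, by the corresponding signs. So $I$ is the KKT support with probability $2^{-M-S}$.

Let $I$ contain $j$ self-limited resources, $n$ other resources and $k$ species. A null vector of $\mathcal A_{II}$ must vanish on the self-limited resources. Since no minor of $c$ vanishes, $\mathcal A_{II}$ is nonsingular exactly when $n\le k\le n+j$. Counting supports with Vandermonde's identity gives
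\[
P(\text{an optimum exists})=2^{-M-S}\sum_{j=0}^r\binom rj\sum_{l=0}^j\binom{M+S-r}{S-l},\qquad
P_{\rm osc}=2^{-M-S}\left[\binom{M+S-r}{S}-1\right].
\]
For $S=M\to\infty$ and fixed $r$, the coefficients $\binom{2M-r}{M-l}$ with $0\le l\le r$ are asymptotically equal. The ratio of the two probabilities therefore tends to $1/\sum_j\binom rj(j+1)=2^{1-r}/(r+2)$, which is (\ref{centered}).

\end{document}
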